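\documentclass[onecolumn,10pt,conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\Wb}{\overline{W}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\qb}{\overline{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LLR}{\mathrm{LLR}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Parallel Bit Interleaved Coded Modulation:\\ A Short Proof of the Equivalence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel bit interleaved coded modulation (PBICM) sends $L$ binary codewords together, using random cyclic shifts and a binary dither. Ingber and Feder proved that, over any memoryless channel, each codeword passes through exactly the same binary memoryless channel and its decoder receives the exact log-likelihood ratios. A simpler proof is given here, in the same generality. The transmitted labels are taken as the independent random variables and the dither is computed from them. The other codewords then drop out of each decoder's observation, and the theorem reduces to one sum. The same substitution gives the joint law of the $L$ binary channels. As an application, the second-order coding rate of PBICM is determined for every fixed error probability in $(0,1)$, provided that the binary channel has positive dispersion.
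\end{abstract}

\section{Introduction}

Bit interleaved coded modulation (BICM) \cite{Zehavi} makes binary codes usable on nonbinary channels. The coded bits are permuted and grouped into symbol labels, and the receiver passes one log-likelihood ratio (LLR) per bit to a binary decoder. Caire et al. \cite{Caire} described the result as a binary memoryless channel with a random state, assuming an ideal interleaver. Martinez et al. \cite{Martinez} dispensed with that assumption by treating the receiver as a mismatched decoder.

Ingber and Feder \cite{IF} instead changed the scheme so that a memoryless description is exact at finite length. The main result on their scheme, parallel BICM (PBICM), is an equivalence theorem \cite[Theorem 1]{IF}: each of the $L$ encoder-decoder pairs, or \emph{levels}, sees one explicit binary memoryless channel $\Wb$, with exact LLRs. Their capacity, error exponent and dispersion results for PBICM rest on this theorem.

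The proof in \cite{IF}, which is the only one known to us, is not long. It has three stages:
\begin{itemize}
\item The first level is singled out, and the dithers of the \emph{other} levels are used to replace their codewords by random bits.
\item The channel from the \emph{dithered} first codeword to the receiver is identified with the channel of \cite{Caire}, and the LLRs are matched to that channel. The transition law is not computed explicitly.
\item The level's \emph{own} dither is brought in to convert the channel and the LLRs to those of $\Wb$. The other levels follow by symmetry.
\end{itemize}

In this paper these stages are replaced by one substitution. The encoder sets
\[
\text{label bit}=\text{code bit}\oplus\text{dither bit},
\]
and we read this as
\[
\text{dither bit}=\text{code bit}\oplus\text{label bit}.
\]
The labels, shifts and channel outputs form an i.i.d. sequence that is independent of the messages. In these variables, a level's observation is a function of that sequence and of its own codeword alone. All dithers and all levels are thus treated at once, no intermediate channel is needed, and the transition law is obtained in one line.

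The ingredients are known. The fact that a uniform dither produces a uniform sum is the principle of the one-time pad \cite{Shannon49}, also called the crypto lemma \cite{Forney}, and it underlies the proof in \cite{IF} as well. Hou et al. \cite{Hou} used a dither to symmetrize the bit channels of BICM. Regarding a pair $(Y,b\oplus U)$ as the output of a channel with input $b$ is an idea from secret key agreement \cite{Maurer}. It is also familiar from the correspondence between Slepian--Wolf coding and channel coding (see \cite{Chen,Ghaddar}). Our contribution is to apply it to all levels of PBICM together.

We prove the following:
\begin{itemize}
\item The equivalence theorem, for every memoryless channel, mapping, block length and choice of codewords (Theorem \ref{thm:eq}). The proof uses only the definitions.
\item A joint model of the $L$ levels (Corollary \ref{cor:joint}), where \cite{IF} describes each level separately.
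\item As an application of the joint model, the second-order coding rate of PBICM when $\Wb$ has positive dispersion (Theorem \ref{thm:second}). In \cite{IF} this coefficient is confined to an interval.
\end{itemize}

Section \ref{sec:model} defines the channels. Section \ref{sec:scheme} defines the scheme and contains the entire proof of the equivalence. Section \ref{sec:it} gives applications, and Section \ref{sec:disc} concludes.

\section{The Communication Model}\label{sec:model}

Notation: logarithms are to base 2, and $\oplus$ is addition modulo 2. Levels, label positions and shifts lie in $\{1,\dots,L\}$ and are added modulo $L$. The $j$-th bit of a label $u\in\{0,1\}^L$ is $u(j)$.

\subsection{Channel model}

Let $W$ be a memoryless channel with an input alphabet $\X$ of size $2^L$ and an arbitrary output alphabet $\Y$. Fix a mapping $\mu:\{0,1\}^L\to\X$. We use discrete notation. For general $\Y$, read $W(y|x)$ as a density and sums over $y$ as integrals. The sum of the $2^L$ output distributions can always serve as the reference measure.

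\subsection{The binary channels}

\begin{defn}[\cite{Caire}]
The channel of label position $j$ and its LLR are
\begin{equation}\label{eq:Wj}
W_j(y|b)\triangleq\frac{1}{2^{L-1}}\sum_{u:\,u(j)=b}W(y|\mu(u)),
\qquad
\LLR_j(y)\triangleq\log\frac{W_j(y|0)}{W_j(y|1)}.
\end{equation}
LLRs may be infinite, and we set $\log\frac00=0$.
\end{defn}

\begin{defn}[\cite{IF}]
Given an input bit $b$, the channel $\Wb$ picks a position $j$ and a bit $d$ uniformly and independently, sends $b\oplus d$ through $W_j$, and outputs the result together with $j$ and $d$:
\begin{equation}\label{eq:Wb}
\Wb(y,j,d|b)\triangleq\frac{1}{2L}W_j(y|b\oplus d).
\end{equation}
\end{defn}

\section{The Parallel BICM Scheme}\label{sec:scheme}

\subsection{Interleaver and dither}

We recall the scheme of \cite{IF}. One binary encoder maps $L$ messages to codewords $\bb_l=(b_{l1},\dots,b_{ln})$, $l=1,\dots,L$. The transmitter and the receiver share dither bits $D_{lk}$ and shifts $S_k$, $k=1,\dots,n$. These are uniform, mutually independent, and independent of the messages.

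At time $k$ the dithered bits are shifted cyclically to form a label $U_k$, in which level $l$ occupies position $J_{lk}\triangleq l-S_k$:
\begin{equation}\label{eq:enc}
U_k(J_{lk})=b_{lk}\oplus D_{lk},\qquad l=1,\dots,L.
\end{equation}
(The indexing in \cite{IF} adds a constant to the uniform shift, which has no effect.) The symbol $\mu(U_k)$ is sent over $W$, and $Y_k$ is received. The receiver undoes the shift and the dither by computing
\begin{equation}\label{eq:dec}
Z_{lk}\triangleq(-1)^{D_{lk}}\LLR_{J_{lk}}(Y_k),
\end{equation}
and applies the same binary decoder to each row $(Z_{l1},\dots,Z_{ln})$.

The \emph{observation} of level $l$ at time $k$ is $O_{lk}\triangleq(Y_k,J_{lk},D_{lk})$. Since $J_{lk}$ determines $S_k$, it amounts to the channel output, the shift and the level's own dither bit.

\subsection{Model equivalence}

\begin{theorem}[{\cite[Theorem 1]{IF}}]\label{thm:eq}
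In PBICM over a memoryless channel, every level sees the memoryless channel $\Wb$ with its exact LLR. That is, for any codewords $\bb_1,\dots,\bb_L$ and any $l$, the observations $O_{l1},\dots,O_{ln}$ are independent, $O_{lk}$ has law $\Wb(\cdot|b_{lk})$, and $Z_{lk}=\log\bigl(\Wb(O_{lk}|0)/\Wb(O_{lk}|1)\bigr)$.
\end{theorem}

\begin{IEEEproof}
For any given shifts, (\ref{eq:enc}) is a bijection between dithers and labels, so the labels are uniform. As $W$ is memoryless, the triples $(S_k,U_k,Y_k)$ are therefore i.i.d. with law
\begin{equation}\label{eq:law}
P(s,u,y)=\frac{W(y|\mu(u))}{L\,2^L}.
\end{equation}
Solving (\ref{eq:enc}) for the dither gives
\begin{equation}\label{eq:obs}
O_{lk}=\bigl(Y_k,\ J_{lk},\ b_{lk}\oplus U_k(J_{lk})\bigr),
\end{equation}
a function of the $k$-th triple. Hence $O_{l1},\dots,O_{ln}$ are independent, and
\[
\Pr\{O_{lk}=(y,j,d)\}=\sum_{u:\,u(j)=b_{lk}\oplus d}\frac{W(y|\mu(u))}{L\,2^L}=\Wb(y,j,d|b_{lk}).
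\]
By (\ref{eq:Wb}), the LLR of $\Wb$ at $(y,j,d)$ is $(-1)^d\LLR_j(y)$, which is (\ref{eq:dec}).
\end{IEEEproof}

The law (\ref{eq:law}) involves neither the level nor the codewords. The proof therefore also describes the dependence between the levels.

\begin{cor}\label{cor:joint}
Simultaneously for all $l$ and $k$,
\[
Z_{lk}=(-1)^{b_{lk}}N_{lk},\qquad\text{where}\quad N_{lk}\triangleq(-1)^{U_k(J_{lk})}\LLR_{J_{lk}}(Y_k).
\]
The noise vectors $(N_{1k},\dots,N_{Lk})$, $k=1,\dots,n$, are i.i.d. and independent of the messages, and their law does not depend on the code.
\end{cor}

\begin{IEEEproof}
Substitute (\ref{eq:obs}) in (\ref{eq:dec}). The $k$-th noise vector is a fixed function of $(S_k,U_k,Y_k)$, and given any messages these triples are i.i.d. with law (\ref{eq:law}).
\end{IEEEproof}

\subsection{Error probability}

From now on the $L$ messages are independent and uniform. Let $\Err_l$ be the event that level $l$ is decoded incorrectly, and let $p_e\triangleq\Pr\{\bigcup_l\Err_l\}$.

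\begin{cor}[{\cite[Corollaries 1 and 2]{IF}}]\label{cor:pe}
If the binary code and its decoder have codeword error probability $p_e(\Wb)$ over $\Wb$, then
\[
p_e(\Wb)\le p_e\le L\,p_e(\Wb).
\]
The average bit error rate of PBICM equals that of the binary code over $\Wb$.
\end{cor}

\begin{IEEEproof}
By Theorem \ref{thm:eq}, the message of each level and its estimate have the same joint law as over $\Wb$. This gives the bit error rate, and shows that $p_e$ is the probability of a union of $L$ events, each of probability $p_e(\Wb)$.
\end{IEEEproof}

\section{Information Theoretical Consequences}\label{sec:it}

The proof of the equivalence is complete, and this section only applies it. Let $p^*(n,M)$ be the infimum of $p_e$ over binary codes with $M$ messages and length $n$, and over their decoders. The corresponding PBICM rate is $\frac Ln\log M$.

\subsection{Finite-length bounds}

Let $q(y)\triangleq2^{-L}\sum_uW(y|\mu(u))$. With a uniform input, every $W_j$ has output law $q$, and $\Wb$ has output law $\qb(y,j,d)\triangleq q(y)/(2L)$. Define the information densities
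\[
i_j(u,y)\triangleq\log\frac{W_j(y|u(j))}{q(y)}.
\]
Let $(S,U,Y)$ have law (\ref{eq:law}), and write $i_j$ for $i_j(U,Y)$. We have $i_j\le1$ and $\Pr\{i_j\le-a\}\le2^{-a}$, so all moments of $i_j$ are finite. Its mean $C_j$ and variance $V_j$ are the capacity and the dispersion of $W_j$ with equiprobable inputs. Conditioning on $S$ shows that, for every $l$, the mean and the variance of $i_{l-S}$ are
\begin{equation}\label{eq:CV}
\Cb=\frac1L\sum_{j=1}^LC_j,\qquad
\Vb=\frac1L\sum_{j=1}^LV_j+\frac1L\sum_{j=1}^L(C_j-\Cb)^2.
\end{equation}

By (\ref{eq:Wb}) and (\ref{eq:obs}), the information density accumulated by level $l$ is
\begin{equation}\label{eq:A}
A_l\triangleq\sum_{k=1}^n\log\frac{\Wb(O_{lk}|b_{lk})}{\qb(O_{lk})}=\sum_{k=1}^n i_{l-S_k}(U_k,Y_k).
\end{equation}
Thus $\Cb$ and $\Vb$ are the capacity and the dispersion of $\Wb$, as in \cite[Theorems 2 and 6]{IF}. Moreover, $(A_1,\dots,A_L)$ is a sum of $n$ i.i.d. vectors whose law does not depend on the code. We can therefore apply the threshold arguments of Shannon \cite{Shannon57} and of Verd\'u and Han \cite{VerduHan} to all levels together.

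\begin{theorem}\label{thm:finite}
Let $F_n(a)\triangleq\Pr\{\min_lA_l\le a\}$. For all $n$, $M$ and $\gamma>0$,
\begin{equation}\label{eq:finite}
F_n(\log M-\gamma)-L2^{-\gamma}\le p^*(n,M)\le F_n(\log M+\gamma)+L2^{-\gamma}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Consider
\[
\alpha\triangleq\Pr\{\Err_l^c,\ A_l\le\log M-\gamma\},\qquad
\beta\triangleq\Pr\{\Err_l,\ A_l>\log M+\gamma\}.
\]
Both events involve only the message and the observations of level $l$. By Theorem \ref{thm:eq}, $\alpha$ and $\beta$ do not depend on $l$ and may be computed over $\Wb$. Taking unions over $l$ gives
\[
F_n(\log M-\gamma)-L\alpha\le p_e\le F_n(\log M+\gamma)+L\beta.
\]

\emph{Converse:} Take any codewords $\bc_1,\dots,\bc_M$. Let $\Omega_m$ be the set of output sequences $\bo$ that are decoded as $m$ and satisfy $\Wb^n(\bo|\bc_m)\le M2^{-\gamma}\qb^n(\bo)$. These sets are disjoint, so
\[
\alpha=\frac1M\sum_m\Wb^n(\Omega_m|\bc_m)\le2^{-\gamma}\sum_m\qb^n(\Omega_m)\le2^{-\gamma}.
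\]

\emph{Achievability:} Draw $M$ independent uniform codewords, and use maximum likelihood decoding over $\Wb$, which needs only the LLRs. On the event defining $\beta$, the codeword $\bc'$ of some other message satisfies $\Wb^n(\bo|\bc')>M2^\gamma\qb^n(\bo)$, where $\bo$ is the output. Each of the $M-1$ other codewords is independent of $\bo$, so given $\bo$ its likelihood has mean $\qb^n(\bo)$. By Markov's inequality, the average of $\beta$ over the codes is at most $(M-1)/(M2^\gamma)$. Hence some code has $\beta\le2^{-\gamma}$, and we use that code at every level.
\end{IEEEproof}

\subsection{Capacity and error exponent}

\begin{cor}[{\cite[Theorems 2 and 3]{IF}}]
The PBICM capacity is $L\Cb=\sum_jC_j$. The PBICM error exponent at rate $R$ equals the error exponent of $\Wb$ at rate $R/L$, whether both are defined as lower limits or both as upper limits.
\end{cor}

\begin{IEEEproof}
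Take $M=\lceil2^{nR/L}\rceil$ and $\gamma=\log n$ in (\ref{eq:finite}). By the law of large numbers, $p^*(n,M)$ tends to $0$ if $R<L\Cb$ and to $1$ if $R>L\Cb$. For the exponent we argue as in \cite{IF}. By Corollary \ref{cor:pe}, $p^*(n,M)$ is within a factor $L$ of the optimal error probability over $\Wb$, and a constant factor does not affect the exponent.
\end{IEEEproof}

\subsection{Channel dispersion}

Let $R(n,\eps)$ be the largest rate of a PBICM scheme with length $n$ and $p_e\le\eps$. Let $(G_1,\dots,G_L)$ be a zero-mean Gaussian vector with the same covariance as $(i_{1-S},\dots,i_{L-S})$:
\[
\EE[G_lG_m]=\frac1L\sum_{s=1}^L\EE[i_{l-s}\,i_{m-s}]-\Cb^2.
\]
Gaussian vectors play a similar role in the second-order analysis of network problems \cite{TanKosut}.

\begin{theorem}\label{thm:second}
Assume $\Vb>0$ and fix $\eps\in(0,1)$. There is a unique $t_\eps$ with $\Pr\{\max_lG_l>t_\eps\}=\eps$, and
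\[
R(n,\eps)=L\Cb-\frac{L\,t_\eps}{\sqrt n}+o\left(\frac1{\sqrt n}\right).
\]
\end{theorem}

\begin{IEEEproof}
Put $h(t)\triangleq\Pr\{\max_lG_l>t\}$. Each $G_l$ has variance $\Vb>0$, so the maximum has no atoms. Its support is the closure of a continuous image of a linear subspace, and is thus an interval. Hence $h$ is continuous, and strictly decreasing wherever $0<h<1$. This gives existence and uniqueness of $t_\eps$.

We have $\Cb>0$, since $\Cb=0$ would force every $i_j$ to vanish almost surely. Fix $t$, and take $M_n=\lceil2^{n\Cb-t\sqrt n}\rceil$ and $\gamma=\log n$, so that $\log M_n\pm\gamma=n\Cb-t\sqrt n+o(\sqrt n)$. By (\ref{eq:A}) and the central limit theorem, the vector with entries $(A_l-n\Cb)/\sqrt n$ converges in law to $(G_1,\dots,G_L)$. Both bounds in (\ref{eq:finite}) therefore tend to $\Pr\{\min_lG_l\le-t\}$, which equals $h(t)$ by the symmetry of the Gaussian law.

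If $t>t_\eps$, then $h(t)<\eps$, and $M_n$ messages are achievable for large $n$. If $t<t_\eps$, the lower bound exceeds $\eps$ for large $n$. That bound is nondecreasing in $M$, so it excludes every $M\ge M_n$. Letting $t\to t_\eps$ from both sides proves the claim.
\end{IEEEproof}

The theorem relates to \cite[Theorem 5]{IF} as follows, with $Q$ denoting the standard Gaussian tail function.
\begin{itemize}
\item Since $Q(t/\sqrt{\Vb})\le h(t)\le LQ(t/\sqrt{\Vb})$, we have
\[
\sqrt{\Vb}\,Q^{-1}(\eps)\le t_\eps\le\sqrt{\Vb}\,Q^{-1}(\eps/L).
\]
These endpoints are the coefficients in the two bounds of \cite{IF}. Those bounds have remainders $O(\frac{\log n}{n})$ and $O(\frac1n)$, whereas for the exact coefficient we prove only $o(1/\sqrt n)$.
\item As $\eps\to0$ we have $Q^{-1}(\eps)\sim\sqrt{2\ln(1/\eps)}$, so $(Lt_\eps/Q^{-1}(\eps))^2\to L^2\Vb$. This is the PBICM dispersion found in \cite{IF}.
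\item Neither endpoint is exact in general. If the label bits pass through $L\ge2$ independent copies of one binary channel of positive dispersion, the $G_l$ are independent, and $t_\eps=\sqrt{\Vb}\,Q^{-1}\bigl(1-(1-\eps)^{1/L}\bigr)$ lies strictly between the endpoints.
\end{itemize}

\section{Discussion}\label{sec:disc}

We have proved the PBICM equivalence theorem by solving the encoding rule for the dither. After this substitution the physical channel carries an i.i.d. sequence that is independent of the messages, and each codeword reaches its decoder only through the last coordinate of (\ref{eq:obs}).

Two further remarks follow from the proof:
\begin{itemize}
\item The output symmetry of the equivalent channel, noted in \cite{IF} and, for the bit channels of BICM, in \cite{Hou}, is immediate from Corollary \ref{cor:joint}. The input bit only changes the sign of a noise variable that is independent of it.
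\item Theorem \ref{thm:eq} does not need the permutations to be cyclic. The shifts may be replaced by any i.i.d. random permutations, independent of the dither and the messages, that send each level to a uniformly distributed position. The rule (\ref{eq:enc}) is still a bijection, and the factor $1/L$ in the final sum is still $\Pr\{J_{lk}=j\}$.
\end{itemize}

\end{document}
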